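# Robust Learning MPC with Predicted Tubes – A Hidden Discount Factor and How to Offset It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what the robust adaptive learning model predictive control (MPC) scheme of Petrenz, Köhler, and Borrelli can learn over infinitely many iterations. Suppose that the tube contraction rate $\rho$ is positive and that the parameter set has become small compared with the disturbance bound. Then newly stored tubes can never receive more than a weight $\gamma<1$ in the terminal constraint. For a known model and an initial tube of steady-state radius, the learned terminal cost stays above the value of a control problem with discount factor $\rho$, however small the positive disturbance bound is. Conversely, if $1-\gamma$ is small and the predictions are uniformly steerable, the $T$-step closed-loop cost of late iterations is within $O((1-\gamma)T+\beta^T)$, $\beta<1$, of the optimum in hindsight. One additional sample makes $1-\gamma$ of the order of the disturbance bound. In a scalar example, this sample reduces the closed-loop cost by an arbitrarily large factor.

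## I. INTRODUCTION

Learning MPC [2] improves the execution of a repeated task by building the terminal set and cost from earlier iterations. Its purpose is to let a short horizon eventually perform like a long one. This paper asks whether that still happens when the stored data are predicted tubes.

For deterministic linear systems, [3] proves that fixed points of learning MPC are optimal under a linear independence constraint qualification, and shows that learning can stall without it. Stalling caused by competing routes is addressed in [4]. For disturbed systems, [5] stores reachable sets and obtains a nonincreasing cost bound. Convergence of a different predictive scheme, designed for reference tracking, is studied in [6].

Terminal sets are enlarged by convex hulls of trajectories in [7] and of homothetic tubes in [8]. The robust adaptive learning MPC (RALMPC) of [1] adds a learned terminal cost to such a set, using the adaptive tubes of [9]. It guarantees feasibility, safety, and an average cost bound, and in simulation it comes close to the optimal solution for the true model. Its limit over the iterations is not analyzed there.

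We identify an obstruction that needs neither active constraints nor nonconvexity. Every prediction starts with radius zero. With an accurate model, the stored tubes are therefore thinner than the terminal tube that they must cover, and the missing radius has to come from early data. The guarantees proved in [1] are unaffected.

The contributions are the following. All concern a positive disturbance bound, a positive contraction rate, and an eventually accurate model (Assumption 1).

- New data receive at most an explicit weight $\gamma<1$. This gives a lower bound, proportional to $1-\gamma$, on the suboptimality of the MPC value (Theorem 2).
- For a known model and an initial tube of steady-state radius, a discounted control problem bounds every learned terminal cost from below. For controllable systems, exhaustive data attain the bound in the interior of its domain (Theorem 1).
- For small $1-\gamma$ and uniformly steerable predictions, the closed loop becomes nearly optimal under every disturbance realization (Theorem 3). In contrast to [3], this covers disturbances and adaptation, and no fixed point is assumed.
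- An example satisfying the assumptions of [1] has an arbitrarily large cost ratio in every iteration. One additional sample removes this loss in late iterations (Theorem 4).

Section II recalls the scheme, and Section III studies the radii of the stored tubes. Section IV states the main results, Section V gives the example, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* For a compact polytope $\mathcal P$ with the origin in its interior, $|x|_{\mathcal P}=\min\{s\ge0: x\in s\mathcal P\}$. A *weight* is a nonnegative vector whose entries sum to one.

## II. PROBLEM STATEMENT

As in [1], every iteration $h\ge1$ starts from $x_s$ and follows
$$x_{t+1}=A_{\theta^*}x_t+B_{\theta^*}u_t+d_t,\qquad |d_t|_{\mathcal P}\le\bar d .$$
The matrices are affine in $\theta$, so that $A_\theta x+B_\theta u=A_0x+B_0u+D(x,u)\theta$. We write $(A,B)$ for the true matrices. The constraint set $\mathcal Z=\{(x,u):F_jx+G_ju\le1\ \forall j\}$ is a compact polytope, and the stage cost $\ell$ is a positive definite quadratic form.

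An estimator supplies hypercubes $\Theta\ni\theta^*$ with center $\bar\theta$ and half-width $\eta$. They are nested over time and iterations, starting from $\Theta_0$ with half-width $\eta_0$. For a fixed gain $K$, define
$$w(x,u)=\max_{\|e\|_\infty\le1}|D(x,u)e|_{\mathcal P},\qquad L_{\mathbb B}=\max_{x\in\mathcal P}w(x,Kx),$$
$$\rho_\theta=\max_{x\in\mathcal P}|(A_\theta+B_\theta K)x|_{\mathcal P},\qquad \rho_\Theta=\rho_{\bar\theta}+\eta L_{\mathbb B}.$$
We assume $\rho_0:=\rho_{\Theta_0}<1$ and put $\rho=\rho_{\theta^*}$ and $s_{\rm st}=\bar d/(1-\rho_0)$.

A tube $z=(x,s)$ with radius $s\ge0$ represents the set $x+s\mathcal P$. We write $z\preceq z'$ if $|x-x'|_{\mathcal P}\le s'-s$. With $u=Kx+v$, tubes are propagated by
$$f_\Theta(z,v)=\big(A_{\bar\theta}x+B_{\bar\theta}u,\ \rho_\Theta s+\bar d+\eta\,w(x,u)\big).$$
For $\Theta=\{\theta^*\}$ we write $f_*$. The pair $(z,v)$ is *admissible* if $F_jx+G_ju+c_js\le1$ for all $j$, where $c_j=\max_{x\in\mathcal P}(F_j+G_jK)x$.

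Let $\ell_K(x,v)=\ell(x,Kx+v)$. Choose $L\ge0$ such that $\ell_K(x,v)\le\ell_K(x',v)+L|x-x'|_{\mathcal P}$ whenever both state-input pairs lie in $\mathcal Z$. The normalized worst-case stage cost is
$$\tilde\ell(z,v)=\ell_K(x,v)+Ls-\ell_{\rm s},\qquad \ell_{\rm s}=Ls_{\rm st}.$$

The sample set $\mathcal{SS}^h$ consists of triples $(z_i,v_i,J_i)$. For a weight $\lambda$, the weighted means of the three components are $z(\lambda)$, $v(\lambda)$, and $Q(\lambda)$. Up to a constant in the objective, RALMPC solves
$$
\begin{aligned}
V_t^h=\min_{v_{\cdot|t},\,\lambda}\ &\sum_{k=0}^{N-1}\tilde\ell(z_{k|t},v_{k|t})+Q(\lambda)\\
\text{s.t. }&z_{0|t}=(x_t,0),\quad z_{k+1|t}=f_\Theta(z_{k|t},v_{k|t}),\\
&(z_{k|t},v_{k|t})\text{ admissible},\quad z_{N|t}\preceq z(\lambda).
\end{aligned}\tag{1}
$$
Here $\Theta$ is the current hypercube and $\lambda$ is a weight on $\mathcal{SS}^{h-1}$. The applied input is $u_t=Kx_t+v_{0|t}$. After the iteration, the optimal pairs $(z_{k|t},v_{k|t})$ with $k<N$ are stored, each with the objective of (1) summed from step $k$ on. Iteration $h$ has an arbitrary finite duration $T_h\ge1$, as in [1, Remark 1].

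The set $\mathcal{SS}^0$ holds an admissible trajectory $z^0_{k+1}=f_{\Theta_0}(z_k^0,v_k^0)$ with its costs-to-go. It leads from $(x_s,0)$ in $\bar N$ steps to the *steady sample* $((0,s_{\rm st}),0,0)$. We also allow the radius to be enlarged after each step, since otherwise $s_{\rm st}$ is never reached when $\eta_0=0$ and $\rho,\bar d>0$. Section V does not use this freedom.

The benchmark is the tube problem with the true parameter:
$$J_T^\star=\min\Big\{\sum_{k<T}\tilde\ell(z_k,v_k):\ z_0=(x_s,0),\ z_{k+1}=f_*(z_k,v_k),\ (z_k,v_k)\text{ admissible}\Big\}.\tag{2}$$
The question is how close RALMPC comes to this benchmark as $h\to\infty$.

## III. LEARNING FROM PREDICTED TUBES

Section III-A collects known properties of the sample set. Sections III-B and III-C limit the influence of new data, and Section III-D introduces the additional sample.

### A. Continuation of stored tubes

We use three properties that underlie [1], [9].

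- **(P1)** If $z\preceq z'$ and $\Theta\subseteq\Theta'$, then $f_\Theta(z,v)\preceq f_{\Theta'}(z',v)$.
- **(P2)** $f_\Theta(\sum_i\lambda_iz_i,\sum_i\lambda_iv_i)\preceq\sum_i\lambda_if_\Theta(z_i,v_i)$ for every weight $\lambda$.
- **(P3)** The admissible set and $\tilde\ell$ are convex. If $z\preceq z'$ and $(z',v)$ is admissible, then so is $(z,v)$, and $\tilde\ell(z,v)\le\tilde\ell(z',v)$.

For fixed $\Theta$, (P1) follows from $w(x,Kx+v)\le w(x',Kx'+v)+L_{\mathbb B}|x-x'|_{\mathcal P}$. For fixed $z$, it follows from $\|\bar\theta-\bar\theta'\|_\infty\le\eta'-\eta$, which also gives $\rho_\Theta\le\rho_{\Theta'}$. Convexity of $w$ gives (P2), and the definitions of $c_j$ and $L$ give (P3).

Every sample has a *successor weight* $\pi_i$ such that
$$f_{\Theta_i}(z_i,v_i)\preceq z(\pi_i),\qquad J_i=\tilde\ell(z_i,v_i)+Q(\pi_i),\tag{3}$$
where $\Theta_i$ is the hypercube with which it was generated. For the last stored step of a prediction, $\pi_i$ is the terminal weight. Otherwise it selects the next sample of the same trajectory. The steady sample is its own successor.

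The following is [1, Proposition 1] for nested hypercubes.

**Lemma 1.** *Let $z_0\preceq z(\lambda^{(0)})$ and $\Theta\subseteq\Theta_i$ for all samples $i$. Define*
$$\lambda^{(j+1)}=\sum_i\lambda_i^{(j)}\pi_i,\qquad v_j=v(\lambda^{(j)}),\qquad z_{j+1}=f_\Theta(z_j,v_j).$$
*Then $z_j\preceq z(\lambda^{(j)})$, the pair $(z_j,v_j)$ is admissible, and*
$$Q(\lambda^{(j)})-Q(\lambda^{(j+1)})=\sum_i\lambda^{(j)}_i\tilde\ell(z_i,v_i)\ge\tilde\ell(z_j,v_j).$$

*Proof.* Average (3), apply (P1)–(P3), and use induction on $j$. ∎

Lemma 1, applied to the initial trajectory, makes (1) feasible at $t=0$, with $V_0^h$ at most the cost stored for $z_0^0$. Since $(x_{t+1},0)\preceq z_{1|t}$, shifting the solution and appending one step from Lemma 1 gives recursive feasibility and, as in [1],
$$V^h_{t+1}\le V_t^h-\ell(x_t,u_t)+\ell_{\rm s}.\tag{4}$$

### B. Weight of new data

Let $\bar w$ be the maximum of $2L_{\mathbb B}s+w(x,Kx+v)$ over the admissible pairs.

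**Assumption 1.** We have $\bar d>0$ and $\rho>0$. For some $h_0\ge0$, the largest half-width $\bar\eta$ used after iteration $h_0$ satisfies
$$\omega:=\frac{\bar\eta\,\bar w}{1-\rho}\le\frac{\bar d\rho^N}{2}.$$

Given $\bar d,\rho>0$, this holds for some $h_0$ whenever the hypercubes shrink to a point. For a known model, it holds with $h_0=0$.

We call the samples in $\mathcal{SS}^{h_0}$ *old* and all later ones *new*. Let $S\ge s_{\rm st}$ be the largest old radius, and set
$$\sigma_k=\bar d\,\frac{1-\rho^k}{1-\rho},\qquad \delta=\bar d\rho^{N-1}-\omega,\qquad \gamma=\frac{S-\sigma_N}{S-\sigma_N+\delta}<1.\tag{5}$$
For a known model and $S=s_{\rm st}$, this gives $\gamma=\rho$, independently of $\bar d$ and $N$.

**Lemma 2.** *Let Assumption 1 hold and $h>h_0$. Admissible predictions starting with radius zero satisfy*
$$\sigma_k\le s_{k|t}\le\sigma_k+\omega\le s_{\rm st}\quad(k\le N),\qquad s_{k+1|t}-s_{k|t}\ge\delta\quad(k<N).$$
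*Every feasible $\lambda$ in (1) puts total weight at most $\gamma$ on new samples.*

*Proof.* Since $0\le\rho_\Theta-\rho\le2\eta L_{\mathbb B}$, we have $0\le s_{k+1|t}-\rho s_{k|t}-\bar d\le\bar\eta\bar w$. Summation gives the bounds in terms of $\sigma_k$, and $\sigma_N+\omega\le\bar d/(1-\rho)\le s_{\rm st}$. The increment bound follows from $\sigma_{k+1}-\sigma_k=\bar d\rho^k$.

New samples thus have radius at most $\sigma_{N-1}+\omega=\sigma_N-\delta$. If their weight is $\mu$, the terminal constraint implies $\sigma_N\le(1-\mu)S+\mu(\sigma_N-\delta)$. This is $\mu\le\gamma$. ∎

### C. Effective horizon

Each newly learned step uses up at least $\delta$ of the available radius. In the following bound, all iterations together therefore count as only $\gamma/(1-\gamma)$ additional prediction steps.

**Proposition 1.** *Let Assumption 1 hold. Let $W$ be convex and nondecreasing for $\preceq$, with $W(z_i)\le J_i$ for all old samples. Suppose that, for some $\Delta\ge0$, all optimal predictions after iteration $h_0$ satisfy*
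$$W(z_{k|t})\le\tilde\ell(z_{k|t},v_{k|t})+W(z_{k+1|t})+\Delta .$$
*Then every sample satisfies $J_i\ge W(z_i)-\Delta(S-s_i)/\delta$, and*
$$V_t^h\ge W(x_t,0)-\Big(N+\frac{\gamma}{1-\gamma}\Big)\Delta\qquad(h>h_0).$$

*Proof.* The function $\hat W(z)=W(z)-\Delta(S-s)/\delta$ is convex and nondecreasing, and it bounds the old costs from below. If it bounds all costs in $\mathcal{SS}^{h-1}$, then $Q(\lambda)\ge\hat W(z_{N|t})$. By the increment bound of Lemma 2,
$$\hat W(z_{k|t})\le\tilde\ell(z_{k|t},v_{k|t})+\hat W(z_{k+1|t}).$$
Hence $\hat W$ also bounds the costs stored in iteration $h$. The second claim follows by summing the hypothesis over $k$ and using $(S-s_{N|t})/\delta\le\gamma/(1-\gamma)$. ∎

### D. A wide sample

Storing the terminal tube $z_{N|t}$ as well would change nothing, because $z(\lambda)$ already covers it at the same cost. Formula (5) suggests increasing $S$ instead.

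Choose $S_{\rm w}\ge s_{\rm st}$ with $c_jS_{\rm w}\le1$ for all $j$, and add to $\mathcal{SS}^0$ the sample
$$z=(0,S_{\rm w}),\qquad v=0,\qquad J=\frac{L(S_{\rm w}-s_{\rm st})}{1-\rho_0}.\tag{6}$$
It is admissible and satisfies (3), with weight $\rho_0$ on itself and $1-\rho_0$ on the steady sample. Feasibility, safety, and all the results above are therefore preserved. Problem (1) gains one variable, and
$$1-\gamma\le\frac{\bar d\rho^{N-1}}{S_{\rm w}-\sigma_N}.$$

## IV. THEORETICAL ANALYSIS

### A. The learnable terminal cost

In this subsection, the model is known ($\eta_0=0$), the initial tube has radius $s_k^0=s_{\rm st}$ for $k\ge1$, and (6) is not used. Define
$$V_{\rm in}(a)=\min\{Q(\lambda):\ z(\lambda)=(a,s_{\rm st}),\ \lambda\text{ a weight on }\mathcal{SS}^0\}.$$
With $\kappa_k=L(s_{\rm st}-\sigma_k)/(1-\rho)$, the terminal cost learned after iteration $h$ is, up to a constant,
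$$E^h(x)=\kappa_N+\inf\{Q(\lambda):\ (x,\sigma_N)\preceq z(\lambda),\ \lambda\text{ a weight on }\mathcal{SS}^h\}.$$
Let $\mathcal Z'=\{(y,u):F_jy+G_ju+c_j\sigma_{N-1}\le1\ \forall j\}$, and consider the discounted problem
$$
\begin{aligned}
E_\rho(x)=\inf\ &\sum_{j=0}^\infty\rho^j\big[(1-\rho)V_{\rm in}(a_j)+\rho\,\ell(y_j,u_j)\big]\\
\text{s.t. }&\xi_0=x,\quad \xi_j=(1-\rho)a_j+\rho y_j,\\
&\xi_{j+1}=Ay_j+Bu_j,\quad (y_j,u_j)\in\mathcal Z'.
\end{aligned}\tag{7}
$$
At every step of (7), a fraction $1-\rho$ of the plan is handed back to the initial trajectory.

To describe the best case, we use an idealized *exhaustive learner*. In each iteration it stores every admissible pair $(z,v)$ of radius $\sigma_{N-1}$, with cost $\tilde\ell(z,v)+Q(\lambda)$, for every finitely supported weight $\lambda$ on earlier samples such that $f_*(z,v)\preceq z(\lambda)$.

**Theorem 1.** *In the setting of this subsection, let $\bar d,\rho>0$.*

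1. *RALMPC satisfies $E^h\ge E_\rho$ for all $h$ and all disturbance realizations.*
2. *If $(A,B)$ is controllable, the exhaustive learner satisfies $E^h\to E_\rho$ on the interior of $\{E_\rho<\infty\}$.*

*Proof.* See Appendix A. ∎

For a given nominal initial trajectory, $\bar d$ enters (7) only through $\mathcal Z'$. The discount therefore persists as $\bar d\to0$.

For instance, if the initial trajectory reaches the origin in one step, then $a_j=0$. After rescaling by $\rho^{j+1}$, problem (7) minimizes $\sum_j\rho^{-(j+1)}\ell(x_j,u_j)$ along the nominal dynamics, subject to $(x_j,u_j)\in\rho^{j+1}\mathcal Z'$. This is the exponentially weighted regulator of [10] with shrinking constraints.

### B. A lower bound for every iteration

We return to the adaptive setting, with or without (6). The offset $\ell_{\rm s}$ can make stored costs negative. We therefore measure the MPC value from the smallest cost $J_{\min}\le0$ in $\mathcal{SS}^{h-1}$ and write $\Phi_t^h=V_t^h-J_{\min}$.

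Let $(x_k^\star,v_k^\star)$ solve (2). The squared distance of its tail from the old data is
$$\Gamma_T=\sum_{k=N}^{T-1}\ \min_{i\text{ old},\ e\in S\mathcal P}\ \ell_K(x_i+e-x_k^\star,\ v_i-v_k^\star).$$

**Theorem 2.** *Let Assumption 1 hold. For all $h>h_0$ and $T\ge N$,*
$$\Phi_0^h\ge J_T^\star+(1-\gamma)\Gamma_T .$$
*If $\eta_0=0$, then also $V_0^h\ge J_\infty^\star+(1-\gamma)\Gamma_\infty$.*

*Proof.* See Appendix B. ∎

For a known model, the MPC value can thus converge to the optimum only if every $v_k^\star$ with $k\ge N$ already occurs in $\mathcal{SS}^0$.

### C. An upper bound for the closed loop

Even deterministic learning MPC can stall at active constraints. The next assumption plays the role of the constraint qualification in [3].

**Assumption 2 (uniform steerability).** We have $N\ge2$, and there is $r>0$ with the following property. For every optimal prediction after iteration $h_0$ and each $i\in\{0,1\}$, there are matrices $X_k,Y_k$ of norm at most $1/r$ such that
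$$X_i=I,\qquad X_{k+1}=AX_k+BY_k,\qquad X_N=0,$$
$$F_j(x_{k|t}+X_ke)+G_j(u_{k|t}+Y_ke)+c_js_{k|t}\le1$$
for all $j$, all $i\le k<N$, and all $\|e\|\le r$.

For example, this holds if $(A,B)$ is controllable in $N-1$ steps and the predictions keep a fixed distance from the tightened constraints. Saturated inputs are allowed when the remaining inputs can make the correction.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $\varepsilon=1-\gamma$. Let $\Lambda$ bound $1/(1-\rho_0)$ and the absolute values of the old costs. There are $\varepsilon_0,C>0$ and $\beta\in(0,1)$, depending only on $A,B,K,\mathcal P,\mathcal Z,\ell,L,N,r,\Lambda$, with the following property.*

*If $\varepsilon\le\varepsilon_0$, then for every disturbance realization, all sufficiently large $h$, and $1\le T\le T_h$,*
$$\max\Big\{\sum_{t<T}\ell(x_t^h,u_t^h),\ \Phi_0^h\Big\}\le\sum_{t<T}\ell(x_t^\circ,u_t^\circ)+C(\varepsilon T+\beta^T).\tag{8}$$
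*Here $(x_t^\circ,u_t^\circ)\in\mathcal Z$, $t<T$, is any trajectory with $x_0^\circ=x_s$ and $|x^\circ_{t+1}-Ax_t^\circ-Bu_t^\circ|_{\mathcal P}\le\bar d$.*

*Proof.* See Appendix C. ∎

The comparison trajectory may be chosen with knowledge of $\theta^*$ and of all disturbances.

For a known model, take the solution of (2) with infinite horizon as the comparison trajectory, and let $T=\lceil\log\varepsilon/\log\beta\rceil$. The sum of its stage costs $\ell$ exceeds $J_\infty^\star$ by $Ls_{\rm st}/(1-\rho)=O(\varepsilon)$. Under the assumptions of Theorem 3 and for $T_h\ge T$, late iterations therefore satisfy
$$\varepsilon\,\Gamma_\infty\le V_0^h-J_\infty^\star\le C'\varepsilon\log(1/\varepsilon).$$
The two bounds agree up to the logarithm whenever $\Gamma_\infty$ stays away from zero.

Theorem 3 does not depend on where the wide tube comes from. An initial tube widened by large prior uncertainty serves the same purpose as (6). This is consistent with the good numerical results in [1], although we have not checked our assumptions for that simulation.

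## V. EXAMPLE

The lower bounds so far concern predicted costs. The following example shows that the loss also occurs in the realized cost.

Fix $N\ge2$ and $\rho\in(0,1)$. Put $N_{\rm e}=N+2\rho/(1-\rho)$, and let $0<q<1/(3N_{\rm e})$. Consider
$$x_{t+1}=x_t+(1+\theta)u_t+d_t,\qquad \theta^*=0,\qquad\Theta_0=[-\eta_0,\eta_0],$$
with $x_s=1$, $\ell=qx^2+u^2$, and the constraints $|x|\le2/\sqrt q$, $|u|\le3/\sqrt q$. Take $\mathcal P=[-1,1]$ and $K=\rho-1$. Then $w(x,u)=|u|$ and $\rho_0=\rho+\eta_0(1-\rho)$.

Fix $\bar N$ with $14\rho^{\bar N}<\sqrt q\,(1-\rho)^2\rho^N$, and let $|d_t|\le\bar d=(1-\rho_0)\rho_0^{-\bar N}\eta_0$. The initial trajectory applies $u=0$ for $\bar N-1$ steps and then $u=-1$. Its radii are $s_{\rm st}(1-\rho_0^k)$ for $k<\bar N$, and
$$s^0_{\bar N}=s_{\rm st}(1-\rho_0^{\bar N})+\eta_0=s_{\rm st}.$$
For small $\eta_0$, Assumptions 1–4 of [1] thus hold without any enlargement of radii.

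**Theorem 4.** *There is $T_0$ such that, for every fixed duration $T\ge T_0$, all sufficiently small $\eta_0>0$, and every disturbance realization:*

1. *RALMPC has closed-loop cost at least $1/(9N_{\rm e}^2)$ in every iteration.*
2. *RALMPC with the sample (6) and $S_{\rm w}=1$ has closed-loop cost at most $3\sqrt q$ in all sufficiently late iterations.*

*Proof.* See Appendix D. ∎

The first bound does not depend on $q$. For every horizon $N\ge2$ and contraction rate $\rho\in(0,1)$, the ratio of the two costs can therefore be arbitrarily large, even with arbitrarily small uncertainty.

## VI. CONCLUSION

When the model is accurate and the disturbance bound and contraction rate are positive, learning from predicted tubes keeps a weight of at least $1-\gamma$ on early data. For a known model and an initial tube of steady-state radius, this turns the contraction rate into a discount factor. One wide sample makes $1-\gamma$ of the order of the disturbance bound. For small disturbances and uniformly steerable predictions, the closed loop then becomes nearly optimal. The number of iterations needed to reach (8), and the necessity of the logarithm in Section IV-C, remain open.

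## APPENDIX

### A. Proof of Theorem 1

**Part 1.** The radius recursion can be written as
$$\sigma_N=(1-\rho)s_{\rm st}+\rho\,\sigma_{N-1}.\tag{9}$$
Let $(x,\sigma_N)\preceq z(\lambda)$. Apart from the initial samples of radius $s_{\rm st}$, every sample has radius at most $\sigma_{N-1}$. By (9), these initial samples carry weight at least $1-\rho$. Hence $\lambda=(1-\rho)\lambda'+\rho\lambda''$ for weights $\lambda'$ on $\mathcal{SS}^0$ and $\lambda''$, with $z(\lambda')=(a,s_{\rm st})$.

Define $y$ by $x=(1-\rho)a+\rho y$. Subtracting $(1-\rho)z(\lambda')$ and dividing by $\rho$ gives $(y,\sigma_{N-1})\preceq z(\lambda'')$. Lemma 1 provides $u$ and $\lambda^+$ with $(y,u)\in\mathcal Z'$, $(Ay+Bu,\sigma_N)\preceq z(\lambda^+)$, and
$$Q(\lambda'')+\kappa_{N-1}\ge\ell(y,u)+Q(\lambda^+)+\kappa_N .$$
Since $\kappa_N=\rho\kappa_{N-1}$,
$$Q(\lambda)+\kappa_N\ge(1-\rho)V_{\rm in}(a)+\rho\,\ell(y,u)+\rho\,[Q(\lambda^+)+\kappa_N].$$
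Repeating the argument with $\lambda^+$ produces a feasible sequence for (7). For fixed $h$, the stored costs are bounded, so the discounted remainder vanishes. Thus $E^h\ge E_\rho$, both for RALMPC and for the exhaustive learner.

**Part 2.** For the exhaustive learner, combine initial samples and a newly stored sample in the proportions of (9). This gives
$$E^h((1-\rho)a+\rho y)\le(1-\rho)V_{\rm in}(a)+\rho\,\ell(y,u)+\rho E^{h-1}(Ay+Bu)\tag{10}$$
for $(y,u)\in\mathcal Z'$. The steady sample gives $E^0\le\kappa_N$ on $(s_{\rm st}-\sigma_N)\mathcal P$.

Take a finite-cost feasible sequence of (7) from $x$. It is bounded. Choose $K'$ such that $(A+BK')/\rho$ is Schur. For $\tau\in(0,1)$, an integer $M$, and $0\le j\le M$, put $\tau_j=\tau(1-j/M)$ and
$$e_0=0,\qquad e_{j+1}=(A+BK')e_j/\rho+\tau\xi_{j+1}/M .$$
Then $\max_j\|e_j\|=O(1/M)$. The sequence
$$\xi_j'=\tau_j\xi_j+e_j,\qquad a'_j=\tau_ja_j,\qquad (y'_j,u'_j)=\tau_j(y_j,u_j)+(e_j,K'e_j)/\rho$$
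satisfies the equalities in (7) and leads from $\tau x$ to $e_M$.

The origin is interior to $\mathcal Z'$, because $c_js_{\rm st}\le1$ and $\sigma_{N-1}<s_{\rm st}$. For large $M$, we therefore have $(y'_j,u'_j)\in\mathcal Z'$ and $E^0(e_M)\le\kappa_N$. Moreover, $V_{\rm in}(a'_j)\le V_{\rm in}(a_j)$, since $V_{\rm in}$ is convex, nonnegative, and zero at the origin. Likewise, $\ell(y'_j,u'_j)\le\ell(y_j,u_j)+O(1/M)$.

Applying (10) $M$ times and letting $M\to\infty$ yields $\lim_hE^h(\tau x)\le E_\rho(x)$. Replace $x$ by $x/\tau$ and let $\tau\to1$. The claim follows because the convex function $E_\rho$ is continuous on the interior of its domain. ∎

### B. Proof of Theorem 2

Let $\lambda^{(0)}$ be the optimal weight at $t=0$, and define $\lambda^{(j)}$ as in Lemma 1. Old samples have only old successors. By Lemma 2, every $\lambda^{(j)}$ therefore puts weight at least $1-\gamma$ on old samples.

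Propagate $(x_s,0)$ by $f_*$, using $\hat v_k=v_{k|0}$ for $k<N$ and $\hat v_{N+j}=v(\lambda^{(j)})$. Call the resulting tubes $\hat z_k=(\hat x_k,\sigma_k)$. By (P1) and Lemma 1, $\hat z_k\preceq z_{k|0}$ for $k\le N$, and $\hat z_{N+j}\preceq z(\lambda^{(j)})$. The sequence is thus feasible for the convex quadratic program (2), and first-order optimality gives
$$\sum_{k<T}\tilde\ell(\hat z_k,\hat v_k)\ge J_T^\star+\sum_{k<T}\ell_K(\hat x_k-x_k^\star,\hat v_k-v_k^\star).\tag{11}$$

For $k=N+j$, let $\bar x_k$ be the center of $z(\lambda^{(j)})$, and put $R_k=\sum_i\lambda_i^{(j)}\ell_K(x_i-\bar x_k,v_i-\hat v_k)$. The variance identity for quadratic forms and (P3) give
$$Q(\lambda^{(j)})-Q(\lambda^{(j+1)})=\tilde\ell(z(\lambda^{(j)}),\hat v_k)+R_k\ge\tilde\ell(\hat z_k,\hat v_k)+R_k.\tag{12}$$
All stored radii are at most $S$, so $e_k=\hat x_k-\bar x_k\in S\mathcal P$. The same identity gives
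$$R_k+\ell_K(\hat x_k-x_k^\star,\hat v_k-v_k^\star)=\sum_i\lambda_i^{(j)}\ell_K(x_i+e_k-x_k^\star,v_i-v_k^\star).$$
Keeping only the old samples in this sum and using (11)–(12), we obtain
$$V_0^h\ge J_T^\star+(1-\gamma)\Gamma_T+Q(\lambda^{(T-N)}).$$
The first claim follows from $Q\ge J_{\min}$.

If $\eta_0=0$, the series $\sum_kL(\sigma_k-s_{\rm st})$ converges. For $T=\infty$, problem (2) then minimizes a squared Hilbert norm, plus a constant, over a nonempty closed convex set. It has a minimizer, and (11) remains valid. The weights $\lambda^{(j)}$ concentrate on the steady sample, so $Q(\lambda^{(j)})\to0$. This proves the second claim. ∎

### C. Proof of Theorem 3

The proof matches approximate gradients of consecutive MPC problems. This is an inexact counterpart of the multiplier matching in [3]. The constant $C$ may change from line to line, and $\varepsilon_0$ is decreased as needed. We omit the index $h$ and write $\ell_t=\ell(x_t,u_t)$ and $y_t=Ax_t+Bu_t$.

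**Part 1: Nominal value functions.** We have $\varepsilon\ge\delta/S\ge\bar d\rho^{N-1}/(2S)$, and $S\le C$ by compactness of $\mathcal Z$. Thus $\bar d/S$, $\bar d$, and $\ell_{\rm s}$ are at most $C\varepsilon$. Proposition 1 with $W\equiv-\Lambda$ and $\Delta=\ell_{\rm s}$ shows that all stored costs are at least $-C$.

Define
$$U_0^h(x)=\min\{Q(\lambda):(x,0)\preceq z(\lambda),\ \lambda\text{ a weight on }\mathcal{SS}^h\},$$
$$(\mathcal TU)(x)=\min\{\ell(x,u)+U(Ax+Bu):(x,u)\in\mathcal Z\},\qquad U_j^h=\mathcal T^jU_0^h .$$
These functions are convex, at least $-C$, and nonincreasing in $h$. Abbreviate $U=U^{h-1}_{N-1}$. Lemma 1 gives $\mathcal TU^{h-1}_0\le U^{h-1}_0+\ell_{\rm s}$, and hence
$$\mathcal TU\le U+\ell_{\rm s}.\tag{13}$$

Apply $v_{\cdot|t}$ to the undisturbed true system from $x_t$. The resulting trajectory $(\hat x_k,\hat u_k)$ satisfies $(\hat x_k,0)\preceq z_{k|t}$. Stopping it at the sample $z_{N-1|t}$, which belongs to $\mathcal{SS}^h$, gives
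$$U^h_{N-1}(x_t)\le V_t+C\varepsilon.\tag{14}$$
Adding $(X_ke,Y_ke)$ from Assumption 2 keeps this trajectory in $\mathcal Z$ and leaves $\hat x_N$ unchanged. For $\|e\|\le r$, the cases $i=0$ and $i=1$ yield
$$\mathcal TU(x_t+e)\le V_t+C,\tag{15}$$
$$U(y_t+e)\le V_t-\ell_t+p_t^\top e+C(\|e\|^2+\varepsilon).\tag{16}$$
Here $p_t^\top e$ is the linear term of the perturbed quadratic cost. By compactness of $\mathcal Z$ and $\sum_{k<N}\ell(\hat x_k,\hat u_k)\le\Phi_t+N\ell_{\rm s}$,
$$\|p_t\|\le C,\qquad\|p_t\|^2\le C(\Phi_t+N\ell_{\rm s}).\tag{17}$$

**Part 2: Making a nominal plan robust.** We show that
$$V_t\le\mathcal TU(x_t)+C\varepsilon.\tag{18}$$
Take an old tube $(x^{\rm w},S)$ and continue it by Lemma 1 with the current hypercube. This gives admissible pairs $(z_k^{\rm w},v_k^{\rm w})$ with radii at least $\rho^kS$. Their $N$-step cost, including the terminal cost, is at most $\Lambda$.

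Put $\mu=3N\rho^{-N}\bar d/S\le C\varepsilon$ and $\tilde x=(x_t-\mu x^{\rm w})/(1-\mu)$. Then $\|\tilde x-x_t\|\le C\varepsilon$, so $\mathcal TU(\tilde x)$ is finite by (15). Let $(\tilde x_k,\tilde v_k)$ attain this value, and define
$$\bar z_k=(1-\mu)(\tilde x_k,0)+\mu z_k^{\rm w},\qquad\bar v_k=(1-\mu)\tilde v_k+\mu v_k^{\rm w}.$$
These pairs are admissible. With the same mixture of the terminal weights, $\bar z_N$ satisfies the terminal constraint, and the total cost is at most $(1-\mu)\mathcal TU(\tilde x)+\mu\Lambda$.

Let $z'_k=(x'_k,s'_k)$ be the prediction in (1) under the inputs $\bar v_k$. The difference of centers $e_k=x'_k-\bar x_k$ satisfies $e_0=0$ and
$$e_{k+1}=(A_{\bar\theta}+B_{\bar\theta}K)e_k+(1-\mu)D(\tilde x_k,K\tilde x_k+\tilde v_k)(\bar\theta-\theta^*).$$
Since $\bar\eta\bar w\le\bar d$, we get $|e_k|_{\mathcal P}\le k\bar d$. As long as the earlier steps are admissible, also $s'_k\le2k\bar d$. The radius of $\bar z_k$ is at least $\mu\rho^NS=3N\bar d$, so induction gives $z'_k\preceq\bar z_k$ for all $k\le N$.

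The prediction is therefore feasible, and $V_t\le\mathcal TU(\tilde x)+C\varepsilon$ because $\mathcal TU\ge-C$. With $\alpha=\|\tilde x-x_t\|/r\le C\varepsilon$, convexity and (15) give
$$\mathcal TU(\tilde x)\le(1-\alpha)\mathcal TU(x_t)+\alpha(V_t+C).$$
This proves (18).

**Part 3: Matching consecutive problems.** By (18), $U(y_t)\ge V_t-\ell_t-C\varepsilon$. Combining $U(y_t+e)\ge2U(y_t)-U(y_t-e)$ with (16), for $e=d_t$, gives
$$U(x_{t+1})\ge V_t-\ell_t-C\varepsilon.\tag{19}$$

We claim that, for all sufficiently large $h$ and all $t$,
$$U_{N-1}^{h-1}(x_{t+1})\le U_{N-1}^h(x_{t+1})+\varepsilon.\tag{20}$$
Otherwise, choose violations with $h\to\infty$ along which $y_t\to y$. By (16), the functions $U^h_{N-1}$ are eventually finite on the ball of radius $3r/4$ around $y$. They decrease and are bounded below, so they converge there. Pointwise convergence of finite convex functions to a finite limit on an open convex set is uniform on compact subsets [11, Theorem 10.8]. The violating points eventually lie within $r/2$ of $y$, which is a contradiction.

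From now on, let $h$ be this large. For $t+1<T_h$, inequalities (19), (20), and (14) give
$$V_t-\ell_t\le V_{t+1}+C\varepsilon.\tag{21}$$
By (13), (16), and (21), for $\|e\|\le r/2$,
$$\mathcal TU(x_{t+1}-e)\le V_{t+1}-p_t^\top e+C(\|e\|^2+\varepsilon).$$
Convexity and (18) at time $t+1$ then imply
$$\mathcal TU(x_{t+1}+e)\ge V_{t+1}+p_t^\top e-C(\|e\|^2+\varepsilon).\tag{22}$$

**Part 4: Decay.** Apply Lemma 1 with $f_*$ to the center of a sample of cost $J_{\min}$. This gives a nominal trajectory $(x'_k,u'_k)$ with
$$\sum_{k<N}\ell(x'_k,u'_k)+U_0^{h-1}(x'_N)\le J_{\min}+N\ell_{\rm s}.$$
Since $U_0^{h-1}\ge J_{\min}$, its states and inputs are $O(\sqrt\varepsilon)$.

Add $(X_ke,Y_ke)$ with $i=0$ and $e=x_t-x'_0$. The result leads from $x_t$ to $x'_N$ and has norm $O(\|x_t\|+\sqrt\varepsilon)$. It lies in $\mathcal Z$ if $\|x_t\|\le r_0$, for a small constant $r_0>0$. By (18), we then have $\Phi_t\le C(\|x_t\|^2+\varepsilon)$.

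If $\|x_t\|>r_0$, then (4) gives $\Phi_{t+1}\le\Phi_t$. As $\Phi_0\le C$, it follows that $\Phi_t\le C$ for all $t$, and hence that $\Phi_t\le C(\ell_t+\varepsilon)$ for all $t$. Inserting this into (4) gives, for some $\beta\in(0,1)$,
$$\Phi_t\le C(\beta^t+\varepsilon).\tag{23}$$

**Part 5: Comparison.** Put $\xi_t=x_t^\circ-x_t$, $\nu_t=u_t^\circ-u_t$, and $\ell_t^\circ=\ell(x_t^\circ,u_t^\circ)$. For $\tau\in(0,1)$, convexity of $\mathcal Z$ gives
$$\mathcal TU(x_t+\tau\xi_t)\le(1-\tau)\ell_t+\tau\ell_t^\circ-\tau(1-\tau)\ell(\xi_t,\nu_t)+U\big(y_t+\tau(A\xi_t+B\nu_t)\big).$$
For small $\tau$, bound the last term by (16) and the left side by (22). At $t=0$, use (18) instead, with $\xi_0=0$ and $p_{-1}=0$.

The quadratic errors total at most $C\tau^2\ell(\xi_t,\nu_t)$, and $A\xi_t+B\nu_t=\xi_{t+1}+O(\varepsilon)$. Fixing a sufficiently small constant $\tau$ and dividing by it, we obtain
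$$\ell_t-\ell_t^\circ+\tfrac12\ell(\xi_t,\nu_t)\le p_t^\top\xi_{t+1}-p_{t-1}^\top\xi_t+C\varepsilon .$$
The right side telescopes over $t<T$. By Young's inequality,
$$p_{T-1}^\top\xi_T\le\tfrac12\ell(\xi_{T-1},\nu_{T-1})+C(\|p_{T-1}\|^2+\varepsilon).$$
Together with (17) and (23), this proves (8) for the closed-loop cost. Finally, (21) gives $\Phi_0\le\sum_{t<T}\ell_t+\Phi_{T-1}+C\varepsilon T$, and (23) proves (8) for $\Phi_0$. ∎

### D. Proof of Theorem 4

Throughout, $o(1)$ refers to $\eta_0\to0$ and is uniform in $h$, $t$, and the disturbances. We write $b=1+\bar\theta=1+o(1)$.

Since $\bar w\le7/\sqrt q$, the choice of $\bar N$ ensures Assumption 1 with $h_0=0$. From any state $x_t$ within the state constraint, consider the *deadbeat plan*: apply $u=-x_t/b$, then $u=0$, and end in the steady sample. The radius bound of Lemma 2, applied step by step, shows that this plan is feasible. All its cost terms after the first are nonpositive.

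**Part 1.** Here $S=s_{\rm st}$ and $S-\sigma_N=\bar d\,(\rho^N/(1-\rho)+o(1))$. Since $\delta\ge\bar d\rho^{N-1}(1-\rho/2)$, we have $N+\gamma/(1-\gamma)\le N_{\rm e}$ for small $\eta_0$.

Put $\chi=2/N_{\rm e}\le1$ and
$$W(x,s)=\chi(x+s)-s_{\rm st}-\bar N\ell_{\rm s}.$$
This function is affine and nondecreasing for $\preceq$. It bounds the old costs from below, because the initial samples at $x=1$ have cost at least $1-\bar N\ell_{\rm s}$ and the steady sample has cost zero. Radii increase along predictions, so
$$W(z)-W(z^+)-\tilde\ell(z,v)\le-\chi bu-u^2+\ell_{\rm s}\le\chi^2/4+o(1).$$
Proposition 1 gives $V_0^h\ge\chi-N_{\rm e}\chi^2/4-o(1)=1/N_{\rm e}-o(1)$.

Let $u_0$ be the first applied input, and let $R=V_0^h-(q+u_0^2-\ell_{\rm s})$ be the remaining optimal cost. Mix the optimal plan with the deadbeat plan in the proportions $1-\tau$ and $\tau$. By (P1)–(P3), the mixture is feasible and costs at most
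$$q+\big((1-\tau)u_0-\tau/b\big)^2-\ell_{\rm s}+(1-\tau)R .$$
This expression equals $V_0^h$ at $\tau=0$, so its derivative there is nonnegative. Hence
$$-2u_0/b\ge2u_0^2+R\ge V_0^h-q .$$
Since $q<1/(3N_{\rm e})$, we get $|u_0|\ge1/(3N_{\rm e})$ for small $\eta_0$. The first step alone costs at least $1/(9N_{\rm e}^2)$.

**Part 2.** Now $S=1$ and $\varepsilon=o(1)$, while $\Lambda$ stays bounded. We verify Assumption 2.

The function $W(x,s)=L(s-s_{\rm st})/(1-\rho_0)-\bar N\ell_{\rm s}$ bounds all old costs from below. Along predictions, $s^+\ge\rho s+\bar d$ and $s\le s_{\rm st}$. Proposition 1 therefore applies with
$$\Delta=\frac{L(\rho_0-\rho)s_{\rm st}}{1-\rho_0}=o(\bar d),$$
and all stored costs are at least $-o(1)$.

The deadbeat plan gives $V_t^h\le(q+b^{-2})x_t^2\le\frac32x_t^2$. With (4), this yields $V^h_{t+1}\le(1-2q/3)V_t^h+\ell_{\rm s}$. Thus $V_t^h\le\frac32$ for all $t$ once $\ell_{\rm s}\le q$.

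Consequently, $\sum_{k<N}\ell(x_{k|t},u_{k|t})\le2$, so $|x_{k|t}|\le\sqrt{2/q}$ and $|u_{k|t}|\le\sqrt2$ for $k<N$. As $q<1/6$, every tightened constraint has a margin of at least $1/2$ in $x$ and $u$. Assumption 2 holds with $r=1/2$, $X_i=1$, $Y_i=-1$, and all later matrices zero.

Theorem 3 now applies with constants independent of $\eta_0$ and $T$. The undisturbed trajectory under $u^\circ=-\sqrt q\,x^\circ$ lies in $\mathcal Z$ and costs at most $2\sqrt q/(2-\sqrt q)\le2\sqrt q$. Choose $T_0$ with $C\beta^{T_0}\le\sqrt q/2$. For $T\ge T_0$, take $\eta_0$ so small that $C\varepsilon T\le\sqrt q/2$. Then (8) gives the claim. ∎
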